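# Exact $k$-means with sublinear iteration runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Done directly, an iteration of Lloyd's algorithm on $N$ points and $k$ centroids takes $O(kN)$ time. Curtin's dual-tree algorithm lowers this to $O(N+k\log k)$ when two expansion constants are bounded and a cover tree is balanced. We show that in any fixed dimension $d$ the term $N$ can be avoided. After $O(N\log N)$ setup, with $O(N+k)$ memory and no balance assumption, an exact iteration takes $O(k^{1/d}N^{1-1/d}+k\log k)$ expected time under bounded expansion. On arbitrary inputs it takes $O(k^{1/d}(\bar\tau N)^{1-1/d}N^\varepsilon)$ time deterministically, where $\bar\tau$ is the average number of nearly closest centroids per point. In the semigroup model, the term $k^{1/d}N^{1-1/d}$ is optimal, and the second bound is optimal up to $N^\varepsilon$ whenever it is sublinear.

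## 1. Introduction

Lloyd's algorithm is the usual way to compute a $k$-means clustering. Given a set $S\subset\mathbb R^d$ of $N$ points and a set $C$ of $k\le N$ centroids, one iteration has two steps:

1. Find the nearest centroid, or *owner*, of every point.
2. Move every centroid to the mean of the points it owns.

Curtin (2016) gave a dual-tree algorithm whose runtime per iteration is

$$O\big(c_k^4c_{qk}^5(N+i_t(\mathscr T))+c_k^9k\log k\big).\tag{1}$$

Here $c_k$ is the expansion constant of $C$, $c_{qk}$ is the largest expansion constant among $C$ and the sets $C\cup\{q\}$ with $q\in S$, and $i_t(\mathscr T)$ is the imbalance of a cover tree on $S$.

An iteration outputs only $k$ means, however, so it need not touch every point. To state our bounds, say that a centroid $z$ *contends* for $q$ if $|q-z|\le\frac32\operatorname{dist}(q,C)$. Let $\tau(q)$ count the contenders, and let $\tau$ and $\bar\tau$ be its maximum and mean over $S$. Section 3 shows that

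$$1\le\bar\tau\le\tau\le\min\{k,c_{qk}\}.\tag{2}$$

| Algorithm | Setup | One iteration | Memory |
|---|---|---|---|
| brute force | none | $O(kN)$ | $O(N+k)$ |
| dual-tree | cover tree | bound (1) | $O(N+k)$ |
| range searching (expected) | $O(N\log N)$ | $O(k^2N^{1-1/d})$; $O(k\sqrt N)$ if $d=2$ | $O(N+k)$ |
| **bucketed** (expected) | $O(N\log N)$ | $O(\tau^2k^{1/d}N^{1-1/d}+k\log k)$ | $O(N+k)$ |
| **adaptive** | $O(N\log N)$ | $O(k^{1/d}(\bar\tau N)^{1-1/d}N^\varepsilon)$ | $O(N+k)$ |

*Table 1. Exact Lloyd iterations in fixed dimension. The last two rows are new.*

Our contributions are the following.

- **Sublinear runtime.** The bucketed algorithm replaces $N$ in (1) by $k^{1/d}N^{1-1/d}$. It also removes $i_t(\mathscr T)$ and $c_k$, and lowers the exponent of $c_{qk}$ from 5 to 2.
- **Weaker assumptions.** The adaptive algorithm depends only on an average. One distant point forces $c_{qk}\ge k$, but adds at most 1 to $\bar\tau$.
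- **A tree for Voronoi diagrams.** Although $k$ centroids can define $\Theta(k^2)$ Voronoi facets, our tree handles them at nearly the cost of $k$ hyperplanes. This gives $O(kN^{1-1/d+\varepsilon})$ time on every input.
- **Optimality.** We prove corresponding lower bounds for algorithms that add up precomputed statistics.

Throughout, $d\ge2$ and $\varepsilon>0$ are fixed, and hidden constants depend on them. By contrast, (1) involves $d$ only through the cost of vector operations. Section 7 shows that, in the semigroup model, a sublinear exponent must depend on $d$.

Section 2 reviews earlier work and Section 3 collects tools. Sections 4 and 5 give the pruning strategies and algorithms, and Sections 6 and 7 the upper and lower bounds. Full proofs are in the appendix.

## 2. Scaling $k$-means

Elkan (2003), Hamerly (2010), and Newling and Fleuret (2016) avoid distance computations by keeping bounds for each point. Updating these costs $\Omega(N)$ per iteration. Pelleg and Moore (1999) and Kanungo et al. (2002) pass lists of candidate centroids down a $kd$-tree and assign whole nodes at once. Lang and Schubert (2024) use cover trees for the same purpose. Kanungo et al. analyze their method for well-separated clusters, but none of these methods is known to be sublinear in the worst case.

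Bound (1) rests on the dual-tree analysis of Curtin et al. (2015). Elkin and Kurlin (2022) found gaps in earlier cover tree analyses and proved a bound with a different imbalance parameter. Chubet et al. (2025) gave a linear-time dual-tree traversal for the approximate Hausdorff distance. These bounds are all at least linear in $N$, as is any method that lists a nearest centroid for each point.

Simplex range searching (Matoušek, 1992; Chan, 2012) is sublinear for small $k$. Following all bisectors through a partition tree costs $O(k^2N^{1-1/d})$. In the plane, querying a triangulated Voronoi diagram costs $O(k\sqrt N)$. Neither bound is sublinear once $k\ge N^{1/d}$. To our knowledge, ours are the first worst-case sublinear bounds for large $k$ under bounded expansion, and our unconditional bound is new for $d\ge3$.

## 3. Tree-based algorithms

We use a real RAM with the floor, logarithm and bit operations customary for compressed quadtrees. After one rescaling, the data and initial centroids lie in $[0,1)^d$. A centroid with an empty cluster stays in place, so later centroids lie there too. Coincident centroids are detected by sorting, and only the first is used.

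The expansion constant of a finite set $Y$ is the least $c\ge2$ such that $|Y\cap B(y,2r)|\le c\,|Y\cap B(y,r)|$ for all $y\in Y$ and $r>0$, with closed balls. If $q\notin C$, taking $Y=C\cup\{q\}$, $y=q$ and $r=\frac34\operatorname{dist}(q,C)$ gives $\tau(q)\le c_{qk}$. If $q\in C$, then $\tau(q)=1$. This proves (2).

Write $y\prec_xz$ if centroid $y$ is closer to $x$ than $z$ is, with ties broken by index. The set $H_{yz}=\{x:y\prec_xz\}$ is an open or closed halfspace. The owner of $x$ in a list $A$ is the first element of $A$ under $\prec_x$.

Each tree node $v$ represents a set $X_v\subseteq S$ and stores its size and sum. Its children partition $X_v$, and leaves hold $O(1)$ points. A *frame* for $X_v$ is a constant-size set $W_v$ with $X_v\subseteq\operatorname{conv}W_v$. We use three terms:

- A hyperplane *cuts* a frame if the frame has points strictly on both sides.
- A halfspace *splits* a frame if it contains some but not all of its points.
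- A list of centroids *splits* a frame if two of its points have different owners in the list.

Bounds on cutting also hold for splitting by a halfspace, by an arbitrarily small translation of its boundary.

**Fact 1** (Matoušek, 1992). *For constant $r_0$, any $n\ge2r_0$ points can be partitioned in $O(n)$ time into $r\in[r_0/2,2r_0]$ framed classes of at most $2n/r$ points, so that every hyperplane cuts $O(r^{1-1/d})$ frames. This last constant and the frame sizes depend only on $d$.*

**Fact 2** (Chan, 2012). *On $n$ points one can build, in $O(n\log n)$ expected time, a framed tree of size $O(n)$ and constant degree in which any fixed hyperplane cuts $O(n^{1-1/d})$ frames with high probability, and hence in expectation.*

Both sources use simplices. We take as frame the vertices of the closed simplex clipped to the unit cube. Degenerate data may be perturbed symbolically, since a hyperplane that cuts the limiting frame crosses the perturbed simplex.

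**Fact 3.**

(a) (Har-Peled, 2011.) *A compressed quadtree of size $O(m)$ on $m$ points or dyadic cubes can be built in $O(m\log m)$ time. Its cells partition the unit cube. Each is a cube or a difference of two cubes, and lies inside or outside each input cube.*

(b) (Arya and Malamatos, 2002; Arya et al., 2009.) *In $O(k\log k)$ time one can build an approximate Voronoi diagram: $O(k)$ dyadic cubes, including the unit cube, labelled by centroids so that the label $z$ of the smallest cube containing $x$ satisfies $|x-z|\le1.1\operatorname{dist}(x,C)$.*

(c) (Arya and Mount, 2000.) *After $O(k\log k)$ time, a query $(x,\rho)$ returns a list $A$ containing all centroids within $1.1\rho$ of $x$ and none beyond $1.3\rho$, in $O(\log k+|A|)$ time.*

*All three use linear memory.*

Finally, put $\theta=1/50$. Fix a finite cover $\mathcal K$ of $\mathbb R^d$ by simplicial cones with apex 0, such that unit vectors in the same cone are within distance $\theta$. Choose a unit vector $e_K$ in each cone $K$. Then

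$$\langle x,e_K\rangle\le|x|\le(1+\theta)\langle x,e_K\rangle\qquad(x\in K).\tag{3}$$

## 4. Pruning strategies

A traversal carries to each node $v$ a list $A$ that contains the owners of all points of $X_v$. The first two strategies follow Pelleg and Moore (1999) and Kanungo et al. (2002). What changes here is the tree and the choice of pivot.

**Strategy one.** Choose a *pivot* $z\in A$. Its *rivals* are

$$\operatorname{riv}(z)=\{y\in A:y\prec_wz\text{ for some }w\in W_v\}.$$

Any other $y\ne z$ has $X_v\subseteq\operatorname{conv}W_v\subseteq H_{zy}$, so it can be discarded.

**Strategy two.** If one candidate remains, *credit* the node to it: add the stored size and sum to that candidate's totals.

**Strategy three.** Test each centroid against a few neighbors. For each cone $K$, the *guard* of $z$ in $K$ minimizes $\langle g-z,e_K\rangle$ over the centroids $g\ne z$ in $z+K$, if there are any. Guards are the edges of a $\Theta$-graph (Ruppert and Seidel, 1991). Arya and Mount (1993) used such cone neighbors for approximate search.

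For $x\ne z$, put $u(x)=(x-z)/|x-z|$ and

$$\phi_g(x)=\frac{|x-z|^2-|x-g|^2}{2|x-z|\,|g-z|}=\langle u(x),u(g)\rangle-\frac{|g-z|}{2|x-z|}.\tag{4}$$

Let $\psi_z(x)$ be the maximum of $\phi_g(x)$ over the guards, or $-\infty$ if $x=z$ or there are no guards. On a region $\Delta$, call $z$

- *excluded* if $\psi_z>0$ throughout $\Delta$;
- otherwise *confirmed* if $\psi_z\le1/12$ throughout $\Delta$;
- otherwise *undecided*.

An excluded centroid owns no point of $\Delta$, and a confirmed one contends for every point of $\Delta$ (Lemma 5). Our regions are defined by $O(1)$ inequalities of degree at most two, so these tests take constant time.

**Strategy four.** Stop using guards once half the list is confirmed. The length of the list can then be charged to $\tau(q)$ for every $q\in X_v$.

## 5. The sublinear $k$-means algorithms

Both algorithms start an iteration with zero totals and finish by dividing each sum by its count. They share one subroutine.

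> **Filter**$(v,A)$
> 1. Choose a pivot $z$ and set $A\gets\{z\}\cup\operatorname{riv}(z)$.
> 2. If $|A|=1$, credit $v$ to $z$.
> 3. Otherwise, if $v$ is a leaf, credit each of its points to its owner in $A$.
> 4. Otherwise call Filter$(v',A)$ for each child $v'$.

**The bucketed algorithm.** During setup, build a compressed quadtree on $S$. Working upward, select a node whenever at least $\lceil N/k\rceil$ of its points lie in no selected descendant. Select the root as well. Each point joins the *bucket* of the smallest selected cube containing it. There are at most $k+1$ buckets, each with at most $2^d\lceil N/k\rceil$ points.

Build the tree of Fact 2 on each bucket. Every node also stores, for each cone $K$, its point maximizing $\langle\cdot,e_K\rangle$, with ties broken by index. In these trees the pivot is the owner in $A$ of any one frame point.

> **Bucketed iteration**
> 1. Build the structures of Facts 3(b) and 3(c).
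> 2. Build a compressed quadtree on the labelled and selected cubes. Each cell inherits one label $z$ and one bucket.
> 3. Divide each cell into *pieces* according to the first cone $K$ containing $x-z$. A piece is a Boolean combination of $O(1)$ halfspaces, its *walls*.
> 4. For each piece $P$:
>    - Search the bucket's tree, expanding the nodes whose frames are split by a wall. This writes $S\cap P$ as a disjoint union of nodes and single points. If it is empty, skip $P$.
>    - From these, find $q^*\in S\cap P$ maximizing $\langle\cdot,e_K\rangle$.
>    - Obtain $A$ from Fact 3(c) with the query $(q^*,|q^*-z|)$.
>    - Call Filter with $A$ on each of the nodes, and credit the single points directly.

**The adaptive algorithm.** This uses two kinds of tree. In the *outer tree* (Appendix A.2), each node has a region $\Delta_v\supseteq X_v$ and at most $B=O(1)$ children. Every outer node whose depth is a multiple of $J=\lceil\varepsilon\log_BN\rceil$ carries an *inner tree* on its points. Inner trees and their pivot rule are described in Appendix A.1.

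An iteration computes all guards and calls Descend on the outer root with $A=C$. Marks made in a call apply only within its subtree.

> **Descend**$(v,A)$
> 1. Test each unmarked $z\in A$ on $\Delta_v$. Delete it if excluded, and mark it if confirmed.
> 2. If $v$ is a leaf, credit each of its points to its owner in $A$.
> 3. Otherwise, if $v$ carries an inner tree and at least half of $A$ is marked, call Filter with $A$ on that tree's root.
> 4. Otherwise call Descend$(v',A)$ for each child $v'$.

In either algorithm, the credited nodes describe the assignment implicitly. Individual labels can be written out in $O(N)$ further time, for instance after the last iteration.

## 6. Theoretical results

**Theorem 1.** *Both algorithms return exactly the centroids of a brute-force Lloyd iteration.*

*Proof sketch.* No rule discards an owner, and each point is credited once. Appendix A.3 gives the full proof. ∎

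**Theorem 2 (main result).** *For every $S$ and $C$:*

*(a) an iteration of the bucketed algorithm takes expected time*

$$O\big(\tau^2k^{1/d}N^{1-1/d}+k\log k\big);$$

*(b) an iteration of the adaptive algorithm takes deterministic time*

$$O\big(k^{1/d}(\bar\tau N)^{1-1/d}N^\varepsilon\big).$$

*Proof sketch.* In (a) there are $O(k)$ pieces, each with at most $\tau$ candidates and a tree on $O(N/k)$ points. In (b), Filter handles $a$ candidates and $n$ points in $O(an^{1-1/d+\varepsilon})$ time. Over all inner trees used, $\sum a=O(kN^{2\varepsilon})$ and $\sum an\le2\bar\tau N$, and Hölder's inequality applies. Appendix A.4 gives the full proof. ∎

The expectation in (a) is over the setup only. By Theorem 1 the iterates do not depend on its random choices, so the bound holds at every iteration of a run. By (2), it never exceeds the order of (1). For bounded $c_{qk}$ it is $o(N)$ whenever $k\log k=o(N)$.

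**Theorem 3.** *Both algorithms use $O(N+k)$ memory and $O(N\log N)$ setup time, the latter in expectation for the bucketed algorithm.*

*Proof.* Each of our trees on $n$ points has size $O(n)$ and is built in $O(n\log n)$ time. The buckets are disjoint. The outer tree has depth $O(\log N)$, so each point belongs to $O(1)$ inner trees. The structures built on $C$ take $O(k)$ memory. Lists along a recursion path are nested, so they can be kept as prefixes of one array, with marks undone on return. ∎

## 7. A lower bound

We use the semigroup model of range searching (see Chazelle, 1989). An algorithm stores statistics for a family $\mathcal G$ of subsets of $S$. Its *cost* on $C$ is the least total number of members of $\mathcal G$ needed to write every cluster as a union of members. This covers our algorithms and the centroid updates of the tree methods in Section 2. It does not cover methods that subtract statistics or carry sums between iterations.

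**Theorem 4.** *Fix $\mu\ge1$. For all integers $3\le t\le k\le N$, there are a set $S$ of at most $N$ points and a random set $C$ of at most $k$ centroids, always with $c_{qk}=O(t)$, such that every family of at most $\mu N$ subsets has expected cost*

$$\Omega\big(\min\{N,\;k^{1/d}(tN)^{1-1/d}\}\big).$$

The proof is in Appendix A.5. With $t=3$, it shows that the first term of Theorem 2(a) is optimal under bounded expansion. For general $t$ we have $\bar\tau=O(t)$, so Theorem 2(b) is optimal up to $N^\varepsilon$ whenever it is sublinear. With $k=t=3$ we have $c_{qk}\le4$ in every dimension, yet the cost is $\Omega(N^{1-1/d})$. Expansion constants alone therefore cannot give a sublinear exponent in this model.

## 8. Conclusion and future directions

In fixed dimension and with linear memory, an exact Lloyd iteration can take polynomially less time than a pass over the data, even for large $k$. Our results are theoretical. We have not implemented the algorithms, and the constants of the adaptive one are very large. Natural next steps are to find a practical construction of the inner tree, to remove the factor $N^\varepsilon$, and to determine how much more can be saved when centroids move slowly.

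## References

- Adiprasito, K. and Sanyal, R. Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums. *Publ. Math. IHÉS* 124, 2016.
- Arya, S. and Malamatos, T. Linear-size approximate Voronoi diagrams. *SODA*, 2002.
- Arya, S., Malamatos, T., and Mount, D. Space-time tradeoffs for approximate nearest neighbor searching. *J. ACM* 57, 2009.
- Arya, S. and Mount, D. Approximate nearest neighbor queries in fixed dimensions. *SODA*, 1993.
- Arya, S. and Mount, D. Approximate range searching. *Comput. Geom.* 17, 2000.
- Bentley, J. Multidimensional divide-and-conquer. *Commun. ACM* 23, 1980.
- Chan, T. Optimal partition trees. *Discrete Comput. Geom.* 47, 2012.
- Chazelle, B. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.* 2, 1989.
- Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
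- Chubet, O., Parikh, P., Sheehy, D., and Sheth, S. Approximating the directed Hausdorff distance. arXiv:2505.09046, 2025.
- Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- Curtin, R. Dual-tree $k$-means with bounded iteration runtime. arXiv:1601.03754, 2016.
- Curtin, R., Lee, D., March, W., and Ram, P. Plug-and-play dual-tree algorithm runtime analysis. *JMLR* 16, 2015.
- Elkan, C. Using the triangle inequality to accelerate $k$-means. *ICML*, 2003.
- Elkin, Y. and Kurlin, V. Paired compressed cover trees guarantee a near linear parametrized complexity for all $k$-nearest neighbors search in an arbitrary metric space. arXiv:2201.06553, 2022.
- Hamerly, G. Making $k$-means even faster. *SDM*, 2010.
- Har-Peled, S. *Geometric Approximation Algorithms*. AMS, 2011.
- Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R., and Wu, A. An efficient $k$-means clustering algorithm: analysis and implementation. *IEEE TPAMI* 24, 2002.
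- Lang, A. and Schubert, E. Accelerating $k$-means clustering with cover trees. arXiv:2410.15117, 2024.
- Matoušek, J. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.
- Montúfar, G., Ren, Y., and Zhang, L. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. arXiv:2104.08135, 2022.
- Newling, J. and Fleuret, F. Fast $k$-means with accurate bounds. *ICML*, 2016.
- Pelleg, D. and Moore, A. Accelerating exact $k$-means algorithms with geometric reasoning. *KDD*, 1999.
- Ruppert, J. and Seidel, R. Approximating the $d$-dimensional complete Euclidean graph. *CCCG*, 1991.
- Seidel, R. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.* 5, 1995.

## A. Supplementary material

### A.1. Building the inner trees

A *diagram* is a finite family $F$ of affine functions. If $F$ has a unique minimizer at each point of a finite set, it *splits* that set when these minimizers are not all the same.

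We first bound the complexity of an overlay of diagrams. Sharp counts for such overlays are known through Minkowski sums (Adiprasito and Sanyal, 2016; Montúfar et al., 2022). We prove the form we need by the method of Seidel (1995).

**Lemma 1.** *Let diagrams $F_1,\dots,F_m$ have $\nu$ functions in total and unique minimizers on a finite set $W$. Then $\operatorname{conv}W$ is covered by at most $\kappa(\nu+1)^d$ closed $d$-simplices $\Delta$ such that no $F_i$ splits any $W\cap\Delta$. Here $\kappa$ depends only on $d$.*

*Proof.* Enclose $W$ in the interior of a simplex. For each facet, add a diagram of two functions that agree exactly on its hyperplane. Perturb all coefficients to be algebraically independent, keeping the minimizers on $W$ unchanged and the added hyperplanes bounding a simplex $\Delta_0\supset W$.

Let $T_i(x)$ be the set of minimizers of $F_i$ at $x$. The ties at $x$ amount to $\sum_i(|T_i(x)|-1)$ affine equations. By genericity their gradients are independent, so there are at most $d$ of them. Call $x$ a *vertex* if there are exactly $d$.

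At a vertex $x$, let $T$ be the union of those $T_i(x)$ with at least two elements, so $|T|\le2d$. Fix a generic vector $e$, the same for all vertices. Since the gradients form a basis, we can write $e=\sum_{f\in T}\lambda_f\nabla f$, where the $\lambda_f$ sum to zero within each diagram. All $\lambda_f$ are nonzero because $e$ is generic. For every $y$,

$$\langle e,y-x\rangle=\sum_i\sum_{f\in T\cap F_i}\lambda_f\Big(f(y)-\min_{f'\in F_i}f'(y)\Big).$$

Divide $T$ into $T^+$ and $T^-$ by the sign of $\lambda_f$. On the set where every function of $T^-$ is minimal in its diagram, the right side is nonnegative. It vanishes there only if all of $T$ is minimal, that is, only at $x$. Thus $x$ is the unique minimizer of $\langle e,\cdot\rangle$ on that set, and $T^-$ determines $x$. Likewise $T^+$ determines $x$ as a maximizer. One of the two has at most $d$ elements, so there are $O((\nu+1)^d)$ vertices.

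Choosing one function from each diagram defines a closed cell on which all chosen functions are minimal. The nonempty cells inside $\Delta_0$ cover it and are simple $d$-polytopes. Each vertex lies in $\prod_i|T_i(x)|\le2^d$ cells. The barycentric subdivision of a simple polytope has $d!$ simplices per vertex, so these subdivisions give the cover. ∎

The next lemma extends the reweighting method of Chazelle and Welzl (1989) and Matoušek (1992) from hyperplanes to diagrams.

**Lemma 2.** *For each constant integer $b>4$, any sufficiently large set of $n$ points can be partitioned in $O(n)$ time into at most $b$ framed parts of at most $4n/b$ points, so that every list $A$ of centroids splits at most $\chi|A|$ frames. Here $\chi=O(b^{1-1/d}\log b)$, with a constant depending only on $d$.*

*Proof.* Apply Fact 1 with $r_0=\Theta(b^d)$ so large that $r\ge b$ and every hyperplane cuts at most $r/((d+1)b)$ class frames. Let $W$ be the union of these frames, so $|W|=O(b^d)$. We gather the classes into groups of $m=\lceil r/b\rceil$, the last possibly smaller. A group's frame is the union of its class frames. There are at most $b$ groups, each with at most $4n/b$ points.

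*Test diagrams.* Taking $\chi\ge b^{1-1/d}$ handles lists with $|A|>b^{1/d}$. For each $1\le s\le b^{1/d}$, view diagrams $(f_1,\dots,f_s)$ as points of $\mathbb R^{(d+1)s}$. Choose one from each open cell of the arrangement of hyperplanes $f_i(w)=f_j(w)$, where $i\ne j$ and $w\in W$. The resulting family $\mathcal F$ satisfies $\log|\mathcal F|=O(b^{1/d}\log b)$.

For small $\zeta>0$, the functions $x\mapsto|z|^2-2\langle x,z\rangle+\zeta\operatorname{index}(z)$, $z\in A$, are strictly ordered by $\prec_w$ at every $w\in W$. So each list with $|A|\le b^{1/d}$ splits the same frames as some $F\in\mathcal F$ of the same size.

*Forming one group.* Let $\sigma(F)$ count the groups formed so far whose frames $F$ splits. Put $\omega(F)=2^{\sigma(F)/|F|}$ and $\Phi=\sum_F\omega(F)$. Let $j$ be the number of remaining classes divided by $m$, rounded down, and put $h=\frac13(j/(2\kappa))^{1/d}$. Suppose $h\ge1$.

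The number of distinct sets $W\cap\Delta$, over all simplices $\Delta$, is at most $D=b^{O(1)}$. Call such a set *heavy* if

$$\sum_{F\text{ splitting it}}\frac{\omega(F)}{|F|}>\frac{\Phi\ln(4D)}h.$$

Sample each $F$ independently with probability $\min\{1,h\omega(F)/(|F|\Phi)\}$. The expected number of sampled functions is at most $h$. A given heavy set is split by no sampled diagram with probability at most $1/(4D)$. By Markov's inequality and a union bound, some sample has at most $2h$ functions and splits every heavy set. Lemma 1 then covers $\operatorname{conv}W$ by at most $\kappa(3h)^d=j/2$ simplices, none with $W\cap\Delta$ heavy.

Suppose a class frame lies in no single simplex of the cover. Take a simplex containing the average of the frame's points. Some frame point is strictly outside one of its facets, so another is strictly inside, and that facet's hyperplane cuts the frame. The number of such classes is therefore at most

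$$(d+1)\cdot\frac j2\cdot\frac r{(d+1)b}\le\frac{jm}2.$$

At least $jm$ classes remain, so one simplex contains the frames of $m$ of them. These form the next group. Since $2^{1/|F|}\le1+1/|F|$ and the simplex is not heavy, $\Phi$ grows by a factor of at most $1+\ln(4D)/h$.

*The total.* Each step lowers $j\le b$ by one. Once $h<1$, only $O(1)$ groups remain, and we form them arbitrarily. Hence every $F$ satisfies

$$\frac{\sigma(F)}{|F|}\le\log_2|\mathcal F|+\sum_{j=1}^bO\Big(\frac{\log b}{j^{1/d}}\Big)+O(1)=O(b^{1-1/d}\log b),$$

where we used $d\ge2$. For constant $b$ there are constantly many groupings and test diagrams. Exhaustive search therefore finds a grouping minimizing $\max_F\sigma(F)/|F|$ in constant time. ∎

The inner tree applies Lemma 2 recursively until $O(1)$ points remain. Its root is framed by the corners of the unit cube. It has size $O(n)$, depth at most $1+\log_{b/4}n$, and construction time $O(n\log n)$.

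Lemma 2 limits how many children are split. We must also limit the total length of their lists, which we do by sampling in the manner of Clarkson and Shor (1989).

**Lemma 3.** *Given a list $A$ of $a$ centroids at an inner node, one can choose in $O(a)$ time a pivot for each child so that the pivots have at most $4\chi a(1+\ln b)+a$ rivals in total.*

*Proof.* Let $\ell_i$ be the least number of rivals of any pivot on the $i$th child's frame $W_i$. Fix $t\ge1$ and sample each centroid independently with probability $p=1/t$.

Suppose $\ell_i\ge t$, and fix $w\in W_i$. If the sample does not split $W_i$, there are two possibilities. Either it misses the first $\ell_i$ centroids under $\prec_w$, or it contains one of them and none of that centroid's rivals. This has probability at most

$$(1+p\ell_i)(1-p)^{\ell_i}\le(1+p\ell_i)e^{-p\ell_i}\le2/e<3/4.$$

By Lemma 2 the sample splits at most $\chi a/t$ frames in expectation. So at most $4\chi a/t$ indices have $\ell_i\ge t$. The $j$th largest $\ell_i$ is therefore at most $4\chi a/j$, and $\sum_i\ell_i\le4\chi a(1+\ln b)$.

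To find a nearly best pivot, divide each order $\prec_w$, $w\in W_i$, into consecutive blocks of $\lceil a/(b|W_i|)\rceil$ centroids, the last possibly smaller. Linear-time selection does this in $O(a)$ time. The *type* of a centroid records its block in each order. Rival counts within one type differ by at most

$$|W_i|\big(\lceil a/(b|W_i|)\rceil-1\big)\le a/b.$$

There are $O(1)$ types. Count the rivals of one centroid of each type and take the best. It has at most $\ell_i+a/b$ rivals. ∎

### A.2. Building the outer tree

The cubes and rings below adapt ideas from approximate Voronoi diagrams (Arya and Malamatos, 2002; Har-Peled, 2011). Here they are built from the data and must serve every centroid set.

**Lemma 4.** *For each constant integer $b$, any set $X$ of $n\ge b$ points can be partitioned in $O(n)$ time into at most $B=B(b,d)$ parts of at most $(2d+1)n/b$ points, each inside a region, so that for every $C$, each $z\in C$ is undecided on at most $\gamma$ regions. Here $\gamma\ge2$ depends only on $d$.*

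*Proof.* Let $R_i$ consist of the $i$th coordinates of $X$ whose ranks are multiples of $\lceil n/b\rceil$, and put $R=R_1\times\dots\times R_d$. Then $|R|\le b^d$, and an axis-parallel box missing $R$ contains fewer than $n/b$ points of $X$. Put $\delta(x)=\operatorname{dist}(x,R)$ and $L=10^4d$.

*The regions.* For each nonempty $G\subseteq R$, fix $o_G\in G$. Put $\alpha_G=\operatorname{diam}G$ and $\beta_G=\operatorname{dist}(G,R\setminus G)$, with $\beta_R=\infty$. The *ring* of $G$ is

$$\{x:L\alpha_G\le|x-o_G|\le\beta_G/L\}.$$

Its *sectors* are its intersections with the cones $o_G+K$. Assign each $x\in X$ to a sector containing it, if there is one. Otherwise $x\notin R$, because each point of $R$ lies in the ring of its singleton. In that case assign $x$ to the dyadic cube containing it whose diameter lies in $(\delta(x)/(2L),\delta(x)/L]$.

*Their number.* There are at most $2^{|R|}|\mathcal K|$ sectors. Suppose $x$ is assigned to a cube. Write $\delta=\delta(x)$, and let $p\in R$ be nearest to $x$. We claim that some $p'\in R$ has $\delta/(2L)\le|p-p'|\le3L\delta$. If not, the set $G=\{p'\in R:|p-p'|<\delta/(2L)\}$ satisfies

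$$\alpha_G\le\delta/L,\qquad\beta_G\ge2L\delta,\qquad\delta\le|x-o_G|\le2\delta,$$

which puts $x$ in a ring. Each pair $(p,p')$ accounts for $O(1)$ cubes, so there are $O(|R|^2)$ cubes.

*Their sizes.* A cube misses $R$, since its diameter is below $\delta(x)$. A ring, apart from possibly $o_G$, lies in

$$\{x:\alpha_G<\|x-o_G\|_\infty<\beta_G/\sqrt d\}.$$

This set is a union of $2d$ boxes missing $R$. Every part thus has at most $2dn/b+1\le(2d+1)n/b$ points.

*A test for being undecided.* Fix $z$. Suppose $z\notin\Delta$ and $|u(x)-u(x')|\le1/24$ for all $x,x'\in\Delta$. If $z$ is undecided on $\Delta$, there are $x,x'\in\Delta$ and a guard $g$ with $\phi_g(x)>1/12$ and $\phi_g(x')\le0$. With $\rho=|g-z|$, equation (4) gives

$$\frac\rho{2|x-z|}<1,\qquad\frac\rho{2|x'-z|}-\frac\rho{2|x-z|}>\frac1{24}.$$

Consequently

$$|x-z|>\rho/2,\qquad|x'-z|<12\rho,\qquad|x-z|>\tfrac{25}{24}|x'-z|.\tag{5}$$

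Call $\Delta$ *far* if $\operatorname{dist}(z,\Delta)>50\operatorname{diam}\Delta$. In a far region, directions from $z$ differ by at most $1/25$ and distances by a factor of at most $51/50$. By (5), $z$ is not undecided on a far region.

*Undecided cubes.* If the cube of $x$ is not far, then $|x-z|\le51\delta(x)/L$, and so $\frac23\delta(z)\le\delta(x)\le2\delta(z)$. The cube has diameter $\Theta(\delta(z)/L)$ and lies within $O(\delta(z)/L)$ of $z$. The number of such dyadic cubes depends only on $d$.

*Undecided sectors.* Consider a sector of the ring of $G$. Drop the subscripts and put $t=|z-o|$.

1. If $t\ge\beta/10$, the sector is far.
2. If $10\alpha\le t<\beta/10$, the points of $G$ have distance from $z$ in $[0.9t,1.1t]$, and the rest of $R$ is farther than $9t$. Hence $G=R\cap B(z,2\delta(z))$, which allows only one $G$.
3. If $t<10\alpha$, directions from $z$ to the sector differ by at most $\theta+40/L<1/24$, and distances lie in $[L\alpha/2,2\beta/L]$. If $z$ is undecided, (5) gives $\alpha<24\rho/L$ and $\beta>L\rho/4$ for some guard distance $\rho$. Then $G$ lies within $11\alpha<\rho$ of $z$, and the rest of $R$ is farther than $\beta-10\alpha>\rho$. Hence $G=R\cap B(z,\rho)$, which allows one $G$ per guard.

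So $z$ is undecided on at most $|\mathcal K|(|\mathcal K|+1)$ sectors. ∎

The outer tree has root region $\mathbb R^d$ and applies Lemma 4 recursively until fewer than $b$ points remain. Its depth is at most $1+\log N/\log(b/(2d+1))$. Since $\gamma$ does not depend on $b$, we can choose $b$ so that $\gamma^{\mathrm{depth}}=O(N^\varepsilon)$. The tree has size $O(N)$ and construction time $O(N\log N)$.

### A.3. Correctness proof

**Lemma 5.** *If $\psi_z(x)>0$, then $z$ does not own $x$. If $\psi_z(x)\le1/12$, then $z$ contends for $x$.*

*Proof.* In the first case a guard is strictly closer to $x$. For the second, suppose $z$ does not contend. Then $|x-y|=t|x-z|$ for some centroid $y$ and some $t<2/3$. Since $|y-z|\le(1+t)|x-z|$, formula (4) applied to $y$ gives $\phi_y(x)\ge(1-t)/2>1/6$.

Let $g$ be the guard in a cone containing $y-z$. Then $|u(g)-u(y)|\le\theta$, and $|g-z|\le(1+\theta)|y-z|$ by (3). Thus $\phi_g(x)\ge\phi_y(x)-2\theta>1/12$. ∎

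**Lemma 6.** *The list $A$ computed for a piece $P$ contains the owner of every point of $S\cap P$, and $|A|\le\tau$.*

*Proof.* Let $z$ be the label of the piece and put $\rho=|q^*-z|$. Take $q\in S\cap P$ with owner $y$, and put $t=|q-z|$. By (3) and the choice of $q^*$, we have $t\le(1+\theta)\rho$. Since $q$ and $q^*$ lie in one cone at $z$, we also have $|q^*-q|\le|\rho-t|+\theta\rho$. As $|q-y|\le t$,

$$|q^*-y|\le|\rho-t|+t+\theta\rho\le(1+3\theta)\rho\le1.1\rho.$$

So $y\in A$. Every member of $A$ is within $1.3\rho\le1.43\operatorname{dist}(q^*,C)$ of $q^*$, and therefore contends for $q^*$. ∎

*Proof of Theorem 1.* Initially each list contains all owners of its node. This is trivial for Descend and follows from Lemma 6 for the bucketed algorithm. Strategy one and Lemma 5 show that pruning preserves the property, so every credit goes to the true owner.

The pieces partition $S$, and a node whose frame is split by no wall lies wholly inside or outside the piece. Children partition their parent. Thus each point is credited exactly once. ∎

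### A.4. Runtime bound proof

**Lemma 7.** *For a suitable constant $b$, Filter takes $O(an^{1-1/d+\varepsilon})$ time on an inner tree with $n$ points and a list of $a$ centroids.*

*Proof.* Let $e_v$ be the number of rivals kept at $v$. If $e_v=0$, the recursion stops. Otherwise the list has at most $2e_v$ entries. Scanning a leaf, or pruning at all children of $v$, then costs $O(e_v)$. By Lemma 3,

$$\sum_{v'\text{ child of }v}e_{v'}\le\Lambda e_v,\qquad\Lambda=8\chi(1+\ln b)+2=O(b^{1-1/d}\log^2b).$$

The values at depth $i$ sum to at most $a\Lambda^i$, so the total time is $O(an^{\log\Lambda/\log(b/4)})$. For large $b$ the exponent is below $1-1/d+\varepsilon$. ∎

*Proof of Theorem 2(a).* Steps 1–3 take $O(k\log k)$ time and produce $O(k)$ pieces. Fix a piece, whose bucket has $n=O(N/k)$ points. Its walls and its list $A$ do not depend on the random choices made in building the bucket's tree.

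By Fact 2, decomposing $S\cap P$ takes $O(n^{1-1/d})$ expected time and yields that many nodes and points. The first step at each of them costs $O(\tau)$. Obtaining $A$ costs $O(\log k+\tau)$.

Suppose Filter keeps $e_v\ge1$ rivals at a node $v$. Its pivot $z$ owns one frame point, so $H_{yz}$ splits $W_v$ for every rival $y$. Charge the $O(e_v)$ work at the children or points of $v$ to these $e_v$ splittings. The list $A$ defines at most $\tau^2$ halfspaces, and each splits $O(n^{1-1/d})$ frames in expectation.

A piece therefore costs $O(\log k+\tau^2(N/k)^{1-1/d})$ in expectation. Summing over the pieces proves the bound. ∎

*Proof of Theorem 2(b).* In the basis formed by the generators of $K$, the condition $g\in z+K$ is coordinatewise dominance. Multidimensional divide-and-conquer (Bentley, 1980) finds the minimum-weight dominating point for each of $k$ points in $O(k\log^dk)$ time and $O(k)$ memory. Applied to each cone, this gives all guards.

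For a visited outer node $v$, let $a_v$ be the list length after step 1, and let $m_v$ be the number of unmarked entries. An unmarked centroid is undecided at $v$ and at all its ancestors. By Lemma 4, each centroid is unmarked at no more than $\gamma^i$ nodes of depth $i$. Hence $\sum_vm_v=O(kN^\varepsilon)$.

If $v$ is not the root, let $w$ be its nearest proper ancestor carrying an inner tree. The recursion continued below $w$, so the list entering $v$ has length at most $a_w\le2m_w$. Each $w$ plays this role for $O(B^J)=O(N^\varepsilon)$ nodes. Thus both $\sum_va_v$ and the time spent in Descend outside Filter are $O(kN^{2\varepsilon})$.

Let $V$ be the set of outer nodes that call Filter. Their point sets are disjoint. For $v\in V$ and $q\in X_v$, Lemma 5 gives $\tau(q)\ge a_v/2$. Therefore $\sum_{v\in V}a_v|X_v|\le2\bar\tau N$. By Lemma 7 and Hölder's inequality, these calls cost at most a constant times

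$$N^\varepsilon\sum_{v\in V}a_v|X_v|^{1-1/d}\le N^\varepsilon\Big(\sum_{v\in V}a_v\Big)^{1/d}\Big(\sum_{v\in V}a_v|X_v|\Big)^{1-1/d}=O\big(k^{1/d}(\bar\tau N)^{1-1/d}N^{2\varepsilon}\big).$$

Since $k\le\bar\tau N$, this also bounds the other costs. Running the construction with $\varepsilon/2$ completes the proof. ∎

### A.5. Lower bound proof

We follow the random-slab method of Chazelle (1989), using a grid for the data and Voronoi cells for the slabs.

**Lemma 8.** *Let $Y\subset\mathbb Z^d$ be finite with $|Y|\ge2$, let $u$ be a uniform unit vector, and let $0<\eta\le1/\sqrt{2d}$. The probability that $Y$ lies in a slab of width $\eta$ normal to $u$ is $O(\eta/|Y|)$.*

*Proof.* Pick $y_0\in Y$. For $i=1,\dots,d$, let $y_i\in Y$ be farthest from the affine hull of $y_0,\dots,y_{i-1}$, at distance $h_i$. Then $h_1\ge\dots\ge h_d$ and $h_1\ge1$. Let $m$ be the last index with $h_m\ge1$. The set $Y$ lies in a box with sides $2h_i$, so packing gives $|Y|=O(h_1\cdots h_m)$.

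Write $u=g/|g|$ with $g$ standard Gaussian. For $i\le m$, the product $\langle y_i-y_0,g\rangle$, conditioned on the earlier ones, is Gaussian with standard deviation $h_i$. So all $m$ products have absolute value at most $\eta\sqrt{2d}$ with probability at most

$$\prod_{i\le m}\frac{\eta\sqrt{2d}}{h_i}=O(\eta/|Y|).$$

This event occurs whenever $Y$ lies in such a slab and $|g|\le\sqrt{2d}$. The latter condition is independent of $u$ and has probability at least $1/2$. ∎

*Proof of Theorem 4.* Put $p=\lfloor(k/t)^{1/d}\rfloor$ and $\ell=\lfloor N^{1/d}/p\rfloor=\Theta((tN/k)^{1/d})$. Up to rescaling, let $S=\{1,\dots,p\ell\}^d$, divided into $p^d$ blocks of side $\ell$. Then $|S|=\Theta(N)$.

If $\ell$ is below a large constant, place one centroid at each block center. This gives bounded expansion and $\Omega(N)$ nonempty clusters, which suffices. So assume $\ell$ is large.

*The centroids.* Put $s=\min\{t-2,\ell\}$, and let $\eta\le1/(100\sqrt d)$ be a constant chosen below. Independently draw a uniform unit vector $u$ and a uniform $\xi\in[-\ell/20,\ell/20]$. In each block, with center $o$, place the centroids

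$$o+(\xi+j\eta)u,\qquad j=0,\dots,s+1.$$

There are at most $k$ in total, each within $\ell/10$ of its block center.

Consider balls centered at a point of $C\cup\{q\}$, where $q\in S$. For $\rho\le2\sqrt d\,\ell$, a ball of radius $2\rho$ contains $O(t)$ points of this set. For larger $\rho$, a ball of radius $\rho$ contains $\Theta(s\min\{p,\rho/\ell\}^d)$ of them. The same holds for $C$ alone. Hence $c_{qk}=O(t)$.

*Points in thin cells.* A *core* point is a data point within $\ell/100$ of its block center. There are $\Omega(N)$ core points, and each is owned by a centroid of its own block. Call a core point *squeezed* if its owner has $1\le j\le s$. Given $u$, this happens when $\xi$ lies in a subinterval of its range of length $s\eta$. Its probability is therefore $\pi=10s\eta/\ell$, whatever $u$ is.

*Stored sets rarely help.* Let $G\in\mathcal G$, and let $Y$ be its set of core points. Call $G$ *useful* if $|Y|\ge2$, $G$ lies in one cluster, and $G$ contains a squeezed point. In that case every point of $Y$ is squeezed, and $Y$ lies in a slab of width $\eta$ normal to $u$. By Lemma 8, $G$ is useful with probability $O(\pi\eta/|Y|)$.

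Useful sets therefore contain $O(\pi\eta\mu N)$ core points in expectation, while the expected number of squeezed points is $\Omega(\pi N)$. Choose $\eta$ small in terms of $d$ and $\mu$. Then $\Omega(\pi N)$ squeezed points, in expectation, lie in no useful set. A member of $\mathcal G$ that covers such a point within its cluster contains no other core point, so each needs its own member. The expected cost is thus

$$\Omega(\pi N)=\Omega\big(\min\{N,tN/\ell\}\big)=\Omega\big(\min\{N,\;k^{1/d}(tN)^{1-1/d}\}\big).\qquad∎$$
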